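\documentclass[final]{siamltex}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Lemma}[Theorem]{\bf Lemma}
\newtheorem{Corollary}[Theorem]{\bf Corollary}
\newtheorem{Definition}[Theorem]{\bf Definition}
\newtheorem{remark}[Theorem]{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}

\begin{document}

\title{Generic Morse property of Gaussian-smoothed images via affine perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Boscain, Duplaix, Gauthier and Rossi. Let $\D$ be a bounded planar domain and $G$ a fixed Gaussian. Then the images $\I\in L^2(\D,\R)$ for which $\I\ast G$ is a Morse function on $\R^2$ form a residual set, and those for which it is Morse on a given compact set form an open and dense set.

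We show that, for every image $\I$, adding almost any affine function on $\D$ makes the smoothed image Morse on the whole plane. The exceptional affine functions are the critical values of one explicit map from $\R^3$ to $\R^3$. No transversality theorem is used. The only tool beyond calculus is Sard's lemma in equal dimensions, whose short proof is included.

Finally, we deduce that the Morse property is also generic among images on $\D$ with grey levels in $[0,1]$.
\end{abstract}

\section{Introduction}

In this paper we revisit a genericity theorem that arises in the model of the primary visual cortex of Petitot \cite{petitot} and Citti and Sarti \cite{citti-sarti}. It is due to Boscain, Duplaix, Gauthier and Rossi \cite[Theorems 26 and 28]{BDGR}, and later work on image inpainting quotes it from there, see for instance \cite{ballerin,BCGPR}. For the local singularity theory of Gaussian blurring, see Damon \cite{damon}.

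An image is a function $\I\in L^2(\D,\R)$ on a bounded domain $\D\subset\R^2$. In the model, it is first replaced by its convolution $f=\I\ast G$ with a Gaussian. The level sets of $f$ are then lifted to the bundle of directions of the plane, where they form a smooth surface as soon as $f$ is a Morse function \cite{BDGR}. The theorem says that $f$ is Morse for a residual set of images.

The difficulty is density. It is classical that a smooth function on $\R^2$ becomes Morse after adding almost any linear function \cite[Chapter 1, \S7]{GP}. Here, however, we may only perturb $\I$, and a nonzero linear function is not the smoothing of any image. Our proof rests on two observations.

\begin{enumerate}
\item {\bf Exactly one affine correction of the image produces a critical point at a prescribed place and height.} The reason is that $G$ and its first derivatives span the affine multiples of $G$. Hence the linear system for the correction is, up to a change of basis, a Gram system.

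\item {\bf The critical point is degenerate exactly when the correction, as a function of place and height, has singular differential.} Place and height make three variables, and an affine function has three coefficients. Sard's lemma in equal dimensions therefore concludes the argument.
\end{enumerate}

The proof in \cite{BDGR}, which is the only earlier one that we know, applies Abraham's parametric transversality theorem \cite{abraham} to the $2$-jet of $\I\ast G$, with $L^2(\D,\R)$ as parameter space. The set of degenerate jets is decomposed into manifolds. Transversality is checked by evaluating a $6\times6$ determinant, obtained from quadratic polynomials divided by a Gaussian centred at the point under study. The present argument differs in the following respects.

\begin{enumerate}[A)]
\item It needs no transversality theory, no decomposition of an algebraic set and no local charts. One formula treats the whole plane.
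\item The determinant is replaced by the positivity of the integral of a square.
\item It proves more. The same three-dimensional space of perturbations works for every image, and almost every element of it works. Density then follows without Baire's theorem.
\end{enumerate}

The description of non-Morse parameters as critical values is classical. For a general family of functions, one shows that the pairs (parameter, critical point) form a manifold, and one applies Sard's theorem to its projection on the parameters. See \cite[\S1.2]{nicolaescu} and the introduction of \cite{bernard}. Our contribution is the choice of a family for which a single explicit map replaces this construction. The Gram matrix that makes this possible is familiar from local linear regression \cite{fan}.

Another perturbation was used by Nguyen \cite[Lemma 3.5]{nguyen}, who makes a finite Gaussian mixture with positive weights Morse by multiplying it by the exponential of a linear function. Such a factor cannot remove a degenerate critical point at which the function vanishes, so it does not by itself cover images that change sign.

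The rest of the paper has two sections. Section \ref{s-generic} contains the statements and their complete proofs. Section \ref{s-consequences} gives some consequences of the method.

\section{Genericity of the Morse property}
\label{s-generic}

\subsection{Smoothed images}
Fix a bounded domain $\D\subset\R^2$ and two numbers $\sigma_1,\sigma_2>0$. For $z=(z_1,z_2)\in\R^2$ and $\I\in L^2(\D,\R)$, set
$$
G(z):=\frac{1}{2\pi\sigma_1\sigma_2}\,
e^{-\frac{z_1^2}{2\sigma_1^2}-\frac{z_2^2}{2\sigma_2^2}},
\qquad
(\I\ast G)(z):=\int_\D \I(p)\,G(z-p)\,dp.
$$
Since $\I$ is integrable and all derivatives of $G$ are bounded, we can differentiate under the integral sign. Thus $\I\ast G$ is smooth, and the Cauchy--Schwarz inequality gives, for every multi-index $\alpha$,
\begin{equation}
\label{e-bound}
\sup_{\R^2}|\partial^\alpha(\I\ast G)|\le
\|\partial^\alpha G\|_{L^2(\R^2)}\,\|\I\|_{L^2(\D)}.
\end{equation}

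\begin{Definition}
A smooth function $f:\R^2\to\R$ is Morse on $K\subset\R^2$ if its Hessian $H_f(z)$ is invertible at each $z\in K$ with $\nabla f(z)=0$. We write
$$
\X_K:=\{\I\in L^2(\D,\R)\ |\ \I\ast G\mbox{ is Morse on }K\},
\qquad \X:=\X_{\R^2}.
$$
\end{Definition}

As in \cite{BDGR}, by a {\it residual} set we mean a countable intersection of open dense sets.

\subsection{Sard's lemma in equal dimensions}
A {\it critical value} of a smooth map $\Phi:\R^3\to\R^3$ is the image of a point at which $d\Phi$ is singular. We need the following elementary case of Sard's theorem \cite{sard}, which we give with its standard proof.

\begin{Lemma}
\label{l-sard}
The critical values of a smooth map $\Phi:\R^3\to\R^3$ form a set of Lebesgue measure zero.
\end{Lemma}

\begin{proof}
It suffices to treat the critical points lying in a closed unit cube $Q$. Cut $Q$ into $N^3$ equal cubes, and suppose that one of them contains a critical point $q$. By Taylor's formula, its image lies within distance $C/N$ of $\Phi(q)$ and within distance $C/N^2$ of a plane through $\Phi(q)$, where $C$ depends only on $\Phi$ and $Q$. This image is therefore contained in a box of volume $8C^3/N^4$. These boxes have total volume at most $8C^3/N$, which tends to zero as $N\to\infty$.
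\end{proof}

\subsection{The main result}
For $c=(c_0,c_1,c_2)\in\R^3$, let $\ell_c\in L^2(\D,\R)$ be the affine image
$$
\ell_c(p):=c_0+c_1p_1+c_2p_2,\qquad p\in\D.
$$

\begin{Theorem}
\label{t-main}
Let $\D\subset\R^2$ be a bounded domain and let $\sigma_1,\sigma_2>0$. Then $\X$ is residual in $L^2(\D,\R)$. Moreover, for every $\I\in L^2(\D,\R)$, we have $\I+\ell_c\in\X$ for almost every $c\in\R^3$.
\end{Theorem}

\begin{proof}
For a smooth function $f$, denote by $jf$ the column vector $(f,\partial_1f,\partial_2f)^T$. Fix $\I$ and put $f_c:=(\I+\ell_c)\ast G$. By linearity,
\begin{equation}
\label{e-linear}
jf_c(z)=jf_0(z)+A(z)c,
\end{equation}
where $A(z)$ is the $3\times3$ matrix, smooth in $z$, defined by
\begin{equation}
\label{e-A}
A(z)c:=j(\ell_c\ast G)(z)=\int_\D \ell_c(p)
\begin{pmatrix}1\\ (p_1-z_1)/\sigma_1^2\\ (p_2-z_2)/\sigma_2^2\end{pmatrix}
G(z-p)\,dp.
\end{equation}

\step{STEP 1: The matrix $A(z)$ is invertible for every $z\in\R^2$}
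Suppose that $A(z)c=0$. The three entries of the column in (\ref{e-A}) form a basis of the affine functions of $p$, so $\ell_c$ is a linear combination of them. The same combination of the three equations $A(z)c=0$ reads
$$
\int_\D \ell_c(p)^2\,G(z-p)\,dp=0.
$$
Since $G>0$, the affine function $\ell_c$ vanishes almost everywhere on $\D$. Hence $c=0$.

\step{STEP 2: If $f_c$ is not Morse, then $c$ is a critical value}
Define the smooth map $\Phi:\R\times\R^2\to\R^3$ by
$$
\Phi(s,z):=A(z)^{-1}\big((s,0,0)^T-jf_0(z)\big).
$$
By (\ref{e-linear}), for all $s$, $z$ and $c$ we have
\begin{equation}
\label{e-key}
A(z)\big(\Phi(s,z)-c\big)=
\begin{pmatrix}s-f_c(z)\\ -\nabla f_c(z)\end{pmatrix}.
\end{equation}
Let $z$ be a critical point of $f_c$ and let $s=f_c(z)$. Then (\ref{e-key}) gives $\Phi(s,z)=c$. Keeping $c$ fixed, differentiate (\ref{e-key}) with respect to $(s,z)$ at this point. The derivatives of $A$ are multiplied by $\Phi(s,z)-c=0$, and $\nabla f_c(z)=0$, so we obtain
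\begin{equation}
\label{e-hessian}
A(z)\,d\Phi(s,z)=\begin{pmatrix}1&0\\ 0&-H_{f_c}(z)\end{pmatrix}.
\end{equation}
If $H_{f_c}(z)$ is singular, then so is $d\Phi(s,z)$, and $c$ is a critical value of $\Phi$. By Lemma \ref{l-sard}, $f_c$ is Morse on $\R^2$ for almost every $c$.

\step{STEP 3: The set $\X$ is residual}
By STEP 2 there are arbitrarily small $c$ with $\I+\ell_c\in\X$. Since $\I$ is arbitrary, $\X$ is dense. Let $K$ be a nonempty compact set. An image $\I$ belongs to $\X_K$ if and only if
$$
\min_{K}\big(|\nabla(\I\ast G)|+|\det H_{\I\ast G}|\big)>0.
$$
By (\ref{e-bound}), this minimum is continuous in $\I$, so $\X_K$ is open. It is also dense, because it contains $\X$. Finally, $\X$ is the intersection of the sets $\X_K$ over the closed discs $K$ with centre $0$ and radius $1,2,3,\dots$
\end{proof}

The last step has also proved the second statement of \cite{BDGR}.

\begin{Theorem}
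\label{t-compact}
With $\D,\sigma_1,\sigma_2$ as in Theorem \ref{t-main}, the set $\X_K$ is open and dense in $L^2(\D,\R)$ for every compact $K\subset\R^2$.
\end{Theorem}

\begin{remark}\rm
The converse of STEP 2 holds as well. If $c=\Phi(s,z)$ and $d\Phi(s,z)$ is singular, then $z$ is a critical point of $f_c$ by (\ref{e-key}), and it is degenerate by (\ref{e-hessian}). The exceptional parameters are thus exactly the critical values of $\Phi$.
\end{remark}

\begin{remark}\rm
The height $s$ plays no role in the Morse condition, but it is what makes the proof global. With only two perturbations $u_1,u_2\in L^2(\D,\R)$, one would have to invert the $2\times2$ matrix with columns $\nabla(u_1\ast G)$ and $\nabla(u_2\ast G)$. This matrix is always singular somewhere, since $u_1\ast G$ tends to zero at infinity and hence has a critical point.
\end{remark}

\section{Consequences of the proof}
\label{s-consequences}

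In applications the grey level ranges in a fixed interval, so that images belong to
$$
\Y:=\{\I\in L^2(\D,\R)\ |\ 0\le\I\le1\mbox{ a.e.}\}.
$$
This set is closed and has empty interior, and a residual subset of $L^2(\D,\R)$ could miss it entirely. Affine perturbations show that $\X$ does not.

\begin{Corollary}
With $\D,\sigma_1,\sigma_2$ as in Theorem \ref{t-main}, the set $\X\cap\Y$ is residual in $\Y$ for the $L^2$ distance.
\end{Corollary}

\begin{proof}
Let $\I\in\Y$ and $0<\eps<1/2$. The image $\J:=\eps+(1-2\eps)\I$ takes values in $[\eps,1-\eps]$ and satisfies $|\J-\I|\le\eps$. By Theorem \ref{t-main}, there is $c$ such that $|\ell_c|\le\eps$ on $\D$ and $\J+\ell_c\in\X$. Then $\J+\ell_c$ belongs to $\X\cap\Y$ and differs from $\I$ by at most $2\eps$ almost everywhere. Hence $\X\cap\Y$ is dense in $\Y$. For compact $K$, the set $\X_K\cap\Y$ is therefore open and dense in $\Y$, and we conclude as in STEP 3.
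\end{proof}

\begin{remark}\rm
Theorem \ref{t-main} also shows that the Borel set $\X$ is {\it prevalent} in the sense of Hunt, Sauer and Yorke \cite{HSY}: it has full Lebesgue measure in every translate of a fixed finite-dimensional subspace, namely the space of affine images.
\end{remark}

\begin{remark}\rm
STEP 1 uses only that $\D$ is bounded and has positive measure. We may therefore take $\ell_c$ to be affine on any subset $B\subset\D$ of positive measure and zero outside $B$. Thus a modification of the image on an arbitrarily small patch suffices to make its smoothing Morse on the whole plane.
\end{remark}

\end{document}
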